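\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tby}{\tilde{\mathbf{y}}}
\newcommand{\cby}{\check{\mathbf{y}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{D}{\rightarrow}}

\title{Instrumented Spectral Targeting of $\lambda$-GARCH Models:\\ Heavy Tails, Repeated Eigenvalues and Many Assets}
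\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper introduces an instrumented version of the spectral targeting estimator of Hetland (2020). For a fixed number $p$ of assets, it is $\sqrt T$-asymptotically normal under strict stationarity and finite fourth moments of the innovations. The returns may have infinite variance, the unconditional eigenvalues may coincide, and the parameter may lie on the boundary. The same limit law holds for a fixed number of leading volatility equations when $p$ grows with $p\log T/T\to0$, without pervasive factors. The growth condition is optimal up to the logarithm: when $p$ is proportional to $T$ there are models in our class for which no estimator is consistent. The original estimator can lose $\sqrt T$-consistency as soon as $p/\sqrt T\to\infty$.
\end{abstract}

\noindent\textbf{Keywords:} Multivariate GARCH, Spectral targeting, High dimensions, Heavy tails.\\
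\textbf{JEL classifications:} C32, C55, C58.

\section{Introduction}
Orthogonal GARCH models describe a vector of returns through the conditional variances of its principal components. For the $\lambda$-GARCH model of Hetland, Pedersen and Rahbek (2019), Hetland (2020) proposes the spectral targeting estimator (STE), which diagonalizes the sample covariance matrix and then fits one volatility equation at a time. The main result there, Theorem 4.2, is asymptotic normality. It needs finite fourth moments of the returns, distinct unconditional eigenvalues, an interior parameter and a fixed number $p$ of assets. Yet the estimator is meant for large portfolios, and the moment condition fails in that paper's own application.

In this paper we modify the estimator and keep its spectral, equation-by-equation form. For fixed $p$, the first three restrictions disappear. When $p$ grows, we obtain the same Gaussian limit for a fixed block of leading equations, provided $p\log T/T\to0$. The limit is the one that would apply if the span of the leading eigenvectors were known. We also show that the STE cannot have this property, and that the growth condition cannot be relaxed to $p=O(T)$ for any estimator.

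Targeting estimators have been studied mainly in fixed dimension. They are asymptotically normal under at least fourth moments (Francq, Horv\'ath and Zako\"ian, 2011; Pedersen and Rahbek, 2014), and have slower, stable limits when these fail (Vaynman and Beare, 2014; Pedersen, 2016). The theory for the joint quasi maximum likelihood estimator (QMLE) of the $\lambda$-GARCH uses $2+\delta$ moments (Hetland, Pedersen and Rahbek, 2019), while Hafner and Preminger (2009) treat the joint QMLE of another factor GARCH model under moment conditions on the innovations. In growing dimension, the closest works are Jung, Kim and Yu (2022), who obtain rates for GARCH dynamics fitted to principal components, and Barigozzi and D'Innocenzo (2026), who obtain asymptotic normality for score-driven factor dynamics under fourth moments. Both assume pervasive factors, so the leading eigenvalues exceed the others by a factor of order $p$. Their models are in other respects not nested with ours. Here any fixed ratio above one is enough.

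Our construction borrows several ideas. Predictable self-weights come from Ling (2007). Identifying components through functions of past returns goes back to Fan, Wang and Yao (2008); see also Boswijk and van der Weide (2011). Breaking ties by a random linear combination is standard in joint diagonalization (He and Kressner, 2024). Separate subsamples are used to reduce bias by Newey and Robins (2018) and, for principal components, by Koltchinskii, L\"offler and Nickl (2020). The power method on fresh batches is analysed by Hardt and Price (2014), and entrywise errors of streaming eigenvectors for independent data by Kumar, Pandey and Sarkar (2025). What we add is an estimating equation for the GARCH dynamics that is bilinear in two separate estimates of the eigenspace, together with its analysis under dependence and heavy tails.

Section \ref{s:model} sets out the model and Section \ref{s:est} the estimator. Section \ref{s:asy} contains the main results, Section \ref{s:dim} the two negative results, and Section \ref{s:con} concludes. Proofs are in the appendices.

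\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\op$ for the spectral norm, and $\succeq$ for the semidefinite order. The $j$th unit vector is $e_j$, $\mathbf 1$ is a vector of ones, and $x^{\odot2}$ is the vector of squared entries of $x$. A \emph{block} is a set of consecutive dates. Within a block of length $L$ we number the dates $1,\dots,L$ and write $\av{\cdot}$ for the average over them. The letters $K<\infty$ and $\rho\in(0,1)$ denote constants that do not depend on $T$ or $p$ and may change from line to line.

\section{The $\lambda$-GARCH model}\label{s:model}
Let $Z_t\in\R^p$ be i.i.d.\ with mean zero and covariance $I_p$, and let $V=(V_1,\dots,V_p)$ be orthogonal. The returns are
\begin{equation}\label{model}
X_t=VY_t,\qquad Y_t=\diag(\lambda_t)^{1/2}Z_t,\qquad \lambda_t=W+AY_{t-1}^{\odot2}+B\lambda_{t-1},
\end{equation}
with $w_i>0$, $a_{ij}\ge0$ and $B=\diag(b_1,\dots,b_p)$, $b_i\geq0$. With $\A_t=A\diag(Z_t^{\odot2})+B$, we consider the stationary solution
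\begin{equation}\label{series}
\lambda_t=\sum_{k\ge0}\A_{t-1}\cdots\A_{t-k}W .
\end{equation}
We estimate the first $m$ equations, where $m$ is fixed and known. Either $m=p$, which is the setting of Hetland (2020), or $m<p$ and $p$ may depend on $T$. Write $Y_t=(y_t',u_t')'$ with $y_t\in\R^m$, and let $z_t$ be the first $m$ coordinates of $Z_t$. Throughout, $a_{ij}=0$ for $i\le m<j$. Thus the leading components may drive each other and the trailing ones, but are not driven by the latter. The parameter of interest $\theta_0$ stacks the vectors $\theta_0^{(i)}=(w_i,a_{i1},\dots,a_{im},b_i)'$, $i\le m$.

Let $\mathbb X$ be the Hilbert space of sequences $\bx=(x_1,x_2,\dots)$ in $\R^m$ with $\|\bx\|_*^2=\sum_ke^{-\sqrt k}\|x_k\|^2<\infty$. Matrices act on sequences term by term. For $\vartheta=(w,a',b)'\in\R^{m+2}$ with $|b|<1$, put
\[
R(\bx)=1+\|\bx\|_*^2,\qquad h(\bx;\vartheta)=\frac{w}{1-b}+\sum_{k\ge1}b^{k-1}a'x_k^{\odot2},\qquad \dot h=\partial h/\partial\vartheta .
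\]
Under Assumption \ref{a1} below, the history $\by_t=(y_{t-1},y_{t-2},\dots)$ lies in $\mathbb X$ by Lemma \ref{l:stat}, and $\lambda_{i,t}=h(\by_t;\theta_0^{(i)})$ for $i\le m$.

\section{Instrumented spectral targeting estimation}\label{s:est}
The residual $y_{i,t}^2-\lambda_{i,t}$ is affine in the projections $V_jV_j'$ and is uncorrelated with functions of the past. Plugging in $\hat V_j\hat V_j'$ creates a bias equal to the square of the estimation error, which is of order $p/T$. We take the two factors from different parts of the sample instead. The square then becomes an inner product of two errors, which is much smaller. Everything nonlinear is confined to predictable instruments.

Choose integers $q$ and $\ell$ such that
\begin{equation}\label{tune}
q/\log T\to\infty,\qquad \ell/T\to0,\qquad pT/\ell^2\to0,\qquad q(p+q)/\ell\to0 .
\end{equation}
This is possible whenever $p\log T/T\to0$: with $\delta=(p+\log T)\log T/T$, take $q=\lceil\delta^{-1/4}\log T\rceil$ and $\ell=\lceil\delta^{1/4}T\rceil$. Divide the sample, in chronological order, into
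\[
\text{segment 0},\quad\text{pilot block},\quad\text{main block},\quad\text{segment 1},\quad\text{segment 2}.
\]
Each segment consists of $q$ blocks, called batches, of lengths $L_k=\lceil \ell/q+\ell/(q-k+1)^2\rceil$, $k=1,\dots,q$. The pilot block has length $\ell$. We skip $q$ observations before every block. The main block takes the remaining $N=T-O(\ell)$ observations.

In segment $i$, draw a $p\times m$ matrix $\Gamma_0$ of standard normals and compute $\Gamma_k=\av{X_tX_t'}\Gamma_{k-1}$ on batch $k$. Let $U_i$ be the Gram--Schmidt orthonormalization of $\Gamma_q$. If $m=p$, the segments and gaps are omitted and $U_0=U_1=U_2=I_p$.

\subsection{The instruments}
Fix $c>0$. Draw an $m\times m$ matrix $C$ of standard normals and a uniform $\beta\in(0,1)$. All auxiliary draws are independent of each other and of the data. Define
\[
\omega(\bx)=\min\Big\{1,\frac{c}{R(\bx)}\Big\}^2,\qquad
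\varphi(\bx;C,\beta)=\omega(\bx)\Big(1+\sum_{k\ge1}\beta^{k-1}x_k'Cx_k\Big),\qquad
\psi=\frac{\omega\dot h}{h^2}.
\]
In the pilot and main blocks, let $x_t=U_0'X_t$, $\bx_t=(x_{t-1},\dots,x_1,0,\dots)$ and $\varphi_t=\varphi(\bx_t;C,\beta)$. Let $\tilde V$ hold orthonormal eigenvectors of $\av{\varphi_tx_tx_t'}$, averaged over the pilot block, in decreasing order of eigenvalue. Put $\check y_t=\tilde V'x_t$ and $\cby_t=\tilde V'\bx_t$. Still on the pilot block, compute
\[
\tilde\theta^{(i)}\in\arg\min_{\vartheta\in\Theta}\Big\langle\omega(\cby_t)\Big(\log h(\cby_t;\vartheta)+\frac{\check y_{i,t}^2}{h(\cby_t;\vartheta)}\Big)\Big\rangle .
\]
Here $\Theta\subset(0,\infty)\times[0,\infty)^m\times[0,1)$ is compact and invariant under permutations of the entries of $a$. The instruments in the main block are $\varphi_t$ and $\psi_{i,t}=\psi(\cby_t;\tilde\theta^{(i)})$.

\subsection{The moment estimator}
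On the main block, form the $m\times m$ matrices
\[
S_t=(U_1'U_2)^{-1}U_1'X_tX_t'U_2 .
\]
Let $\hat\Pi_1,\dots,\hat\Pi_m$ be the eigenprojections of $\av{\varphi_tS_t}$, in decreasing order of eigenvalue. We estimate $y_t^{\odot2}$ by the vector $\hat s_t$ with entries $\hat s_{j,t}=\tr(\hat\Pi_jS_t)$. With $m=p$ and $\varphi_t$ replaced by one, this is the first step of the STE.

\subsection{The equation-by-equation estimator}
The instrumented spectral targeting estimator $\hat\theta^{(i)}$ is the zero of
\[
G^{(i)}(\vartheta)=\Big\langle\psi_{i,t}\Big(\hat s_{i,t}-\frac w{1-b}-\sum_{k=1}^{t-1}b^{k-1}a'\hat s_{t-k}\Big)\Big\rangle,\qquad |b|<1,
\]
that is nearest to $\tilde\theta^{(i)}$. No sign constraints are imposed in this step. If some step is undefined, the estimator is set to an arbitrary value. The proofs show that this happens with probability tending to zero.

\section{Large-sample properties}\label{s:asy}
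The first three assumptions concern only the leading equations.

\begin{assumption}\label{a1}
The vector $\theta_0$ and the law of $z_t$ do not depend on $T$, $E\|z_t\|^4<\infty$, and the upper left $m\times m$ block of $\A_t$ has a negative top Lyapunov exponent.
\end{assumption}
\begin{assumption}\label{a2}
$\Pr(\lambda_{i,t}\ne\lambda_{j,t})>0$ for $i<j\le m$.
\end{assumption}
\begin{assumption}\label{a3}
For $i\le m$, $\theta_0^{(i)}$ belongs to $\Theta$ and is the only $\vartheta\in\Theta$ with $h(\by_t;\vartheta)=\lambda_{i,t}$ a.s. The entries of $\dot h(\by_t;\theta_0^{(i)})$ are linearly independent random variables.
\end{assumption}

The Lyapunov condition is the condition for strict stationarity, and it allows $E\|y_t\|=\infty$. Assumption \ref{a2} asks only that the conditional eigenvalues be different processes. Their means may all be equal. Assumption \ref{a3} corresponds to the identification condition and the invertible Hessian in Hetland (2020). Lemma \ref{l:prim} gives primitive conditions for both assumptions. When $m=p$, nothing else is needed.

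\begin{assumption}[Imposed only if $m<p$]\label{a4}
We have $p\log T/T\to0$, and the following hold with constants independent of $T$.
\begin{enumerate}
\item[(i)] $E(v'Z_t)^4\le K\|v\|^4$ for all $v$, $\max_jw_j\le K$, and $E[e_j'Z_t\mid z_t]=0$ for $j>m$.
\item[(ii)] $E(e_j'\A_k\cdots\A_1\mathbf 1)^2\le K\rho^k$ for $k\ge1$ and $j\in\mathcal J$. Here either \emph{(a)} $\mathcal J=\{1,\dots,p\}$, or \emph{(b)} $\mathcal J=\{m+1,\dots,p\}$, $a_{ji}=0$ for $i\le m<j$, and $z_t$ is independent of the other coordinates of $Z_t$.
\item[(iii)] $\max_{j>m}E\lambda_{j,t}\le\alpha_2<\alpha_1<\min_{j\le m}E\lambda_{j,t}\le\infty$.
\end{enumerate}
\end{assumption}

The conditions on $Z_t$ in (i) hold for independent, possibly skewed, coordinates with bounded fourth moments. They also hold for the multivariate $t$ law with more than four degrees of freedom. Part (ii) is the usual fourth moment condition, made uniform in $p$. For diagonal $A$ it holds if $\max_{j\in\mathcal J}E(a_{jj}(e_j'Z_t)^2+b_j)^2\le\rho$. In case (b) it is not imposed on the leading components. Part (iii) separates the leading block from the rest and allows ties within either group.

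To state the results, write the polar decomposition of $(V_1,\dots,V_m)'U_0$ as $DO'$, with $D\succeq0$ and $O$ orthogonal, and put $\eta=(O'CO,\beta)$. If $m=p$, then $O=V$. By rotation invariance, $\eta$ has the law of $(C,\beta)$ and is independent of the data and the starting matrices. Define
\[
\varphi_t^0=\varphi(\by_t;\eta),\qquad \psi^0_{i,t}=\psi(\by_t;\theta_0^{(i)}),\qquad \mu_j=E[\varphi_t^0\lambda_{j,t}].
\]
Here and below, expectations and limits are conditional on $\eta$.

\begin{theorem}\label{t:con}
Under Assumptions \ref{a1}--\ref{a4}, the numbers $\mu_1,\dots,\mu_m$ are distinct for almost every $\eta$. For such an $\eta$, label the leading components so that $\mu_1>\dots>\mu_m$. Then $\tilde\theta^{(i)}\pto\theta_0^{(i)}$ and $\min_\pm\|U_0\tilde Ve_i\pm V_i\|\pto0$ for $i\le m$.
\end{theorem}

For distinct $j,k\le m$, let
\begin{gather*}
\zeta_{jk,t}=\frac{\varphi_t^0y_{j,t}y_{k,t}}{\mu_j-\mu_k},\qquad
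K^{(i)}_{jk}=-2a_{ij}E\Big[\psi^0_{i,t}\sum_{l\ge1}b_i^{l-1}y_{j,t-l}y_{k,t-l}\Big],\qquad
J^{(i)}=E\big[\psi_{i,t}^0\dot h(\by_t;\theta_0^{(i)})'\big],\\
\xi_t^{(i)}=(J^{(i)})^{-1}\Big(\psi^0_{i,t}(y_{i,t}^2-\lambda_{i,t})+\sum_{j\ne k}K^{(i)}_{jk}\zeta_{jk,t}\Big),
\end{gather*}
and let $\xi_t$ stack the $\xi_t^{(i)}$. Its sample version $\hat\xi_t$ uses $\check y_t$, $\cby_t$, $\varphi_t$, $\psi_{i,t}$, $\tilde\theta^{(i)}$ and $h(\cby_t;\tilde\theta^{(i)})$ in place of their population counterparts, and main-block averages in place of expectations.

\begin{theorem}\label{t:main}
In the setting of Theorem \ref{t:con},
\[
\sqrt T(\hat\theta-\theta_0)\dto N(0,\Sigma),\qquad \Sigma=E[\xi_t\xi_t'],\qquad \av{\hat\xi_t\hat\xi_t'}\pto\Sigma .
\]
If $m=p$ and $V$ is fixed, write $\hat\Pi_j=\hat V_j\hat V_j'$ with $\hat V_j'V_j\ge0$. The normal limit then holds jointly with $\sqrt T(\hat V_j-V_j)$, $j\le p$, with $\xi_t$ extended by the vectors $\sum_{k\ne j}V_k\zeta_{jk,t}$.
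\end{theorem}

The matrix $\Sigma$ involves neither $p$ nor the trailing equations. Estimating the leading eigenspace therefore costs nothing to first order.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{t:con}:
\begin{enumerate}
\item[(i)] If the leading block of $A+B$ has spectral radius below one, the plug-in estimator of the unconditional eigenvalues $E\lambda_{j,t}$, $j\le m$, is $\sqrt T$-asymptotically normal, whether or not they are distinct.
\item[(ii)] Suppose that the law of $z_t$ is invariant under changing the sign of any coordinate. Then the asymptotic covariance of $\hat\theta^{(i)}$ is
\[
(Ez_{i,t}^4-1)\,\mathcal I_1^{-1}\mathcal I_2\mathcal I_1^{-1},\qquad \mathcal I_n=E\big[(\omega^n\dot h\dot h'/h^2)(\by_t;\theta_0^{(i)})\big].
\]
If $\mathcal I_0$ is finite, this tends as $c\to\infty$ to $(Ez_{i,t}^4-1)\mathcal I_0^{-1}$, the QMLE covariance for known eigenvectors.
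\end{enumerate}
\end{corollary}

\section{The role of the dimension}\label{s:dim}
In this section $m=1$, and $u_t$ is i.i.d.\ Gaussian and independent of $(y_t)$. The first result shows that the STE must be modified. It reflects the familiar upward bias of the top sample eigenvalue (Paul, 2007).

\begin{proposition}\label{p:ste}
Let $y_t$ be a fixed Gaussian GARCH(1,1) process with $Ey_t^4<\infty$ and $Ey_t^2>1$, and let the entries of $u_t$ have variances in $[1/2,1]$. If $p/T\to0$ and $p/\sqrt T\to\infty$, the STE $\hat\theta_{\rm STE}$ of $(w_1,a_{11},b_1)'$ in the diagonal model satisfies $\sqrt T\|\hat\theta_{\rm STE}-\theta_0\|\pto\infty$.
\end{proposition}

The second result applies to all estimators. Its proof adapts the second moment method for spiked models (see Perry, Wein, Bandeira and Moitra, 2018) to GARCH feedback.

\begin{proposition}\label{p:low}
For every $c_0>0$ there are a law of $z_t$ and two parameters $\theta_1\ne\theta_2$ with the following properties. With $u_t\sim N(0,I_{p-1})$, both models satisfy Assumptions \ref{a1}--\ref{a3} and \ref{a4}(i)--(iii). Whenever $p\ge\max(2,c_0T)$, every estimator $\bar\theta$ satisfies
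\[
\max_{i=1,2}\ \sup_V\ \Pr\nolimits_{\theta_i,V}\big(\|\bar\theta-\theta_i\|\ge\|\theta_1-\theta_2\|/2\big)\ge1/4 .
\]
\end{proposition}

\section{Extensions and concluding remarks}\label{s:con}
With predictable instruments, spectral targeting gives Gaussian inference without moments of the returns, simple unconditional eigenvalues or an interior parameter. With two separate estimates of the eigenspace, inference on the leading equations remains valid for $p=o(T/\log T)$.

Some questions remain open. Our results do not settle dimensions between $T/\log T$ and $o(T)$, or a number of estimated equations that grows with $T$. For $m<p$ we prove only consistency of the eigenvector estimates. The theory is asymptotic, and we have not studied how to choose $c$, $q$ and $\ell$ in finite samples.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Barigozzi, M. and E. D'Innocenzo (2026). High-dimensional approximate factor models with score-driven dynamics: estimation and inference. arXiv:2611.20030.

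Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12.

Boswijk, H. P. and R. van der Weide (2011). Method of moments estimation of GO-GARCH models. \emph{J. Econometrics} 163.

Fan, J., M. Wang and Q. Yao (2008). Modelling multivariate volatilities via conditionally uncorrelated components. \emph{J. R. Stat. Soc. B} 70.

Francq, C., L. Horv\'ath and J.-M. Zako\"ian (2011). Merits and drawbacks of variance targeting in GARCH models. \emph{J. Financial Econometrics} 9.

Hafner, C. M. and A. Preminger (2009). Asymptotic theory for a factor GARCH model. \emph{Econometric Theory} 25.

Hardt, M. and E. Price (2014). The noisy power method: a meta algorithm with applications. \emph{NeurIPS} 27.

He, H. and D. Kressner (2024). Randomized joint diagonalization of symmetric matrices. \emph{SIAM J. Matrix Anal. Appl.} 45.

Hetland, S. (2020). Spectral targeting estimation of $\lambda$-GARCH models. arXiv:2007.02588.

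Hetland, S., R. S. Pedersen and A. Rahbek (2019). Dynamic conditional eigenvalue GARCH. Discussion Paper 19-13, Department of Economics, University of Copenhagen.

Jung, K., D. Kim and S. Yu (2022). Next generation models for portfolio risk management: an approach using financial big data. arXiv:2102.12783.

Koltchinskii, V., M. L\"offler and R. Nickl (2020). Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48.

Kumar, S., S. Pandey and P. Sarkar (2025). Beyond sin-squared error: linear-time entrywise uncertainty quantification for streaming PCA. arXiv:2506.12655.

Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Ann. Inst. H. Poincar\'e B} 13.

Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. \emph{J. Econometrics} 140.

Newey, W. K. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

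Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica} 17.

Pedersen, R. S. (2016). Targeting estimation of CCC-GARCH models with infinite fourth moments. \emph{Econometric Theory} 32.

Pedersen, R. S. and A. Rahbek (2014). Multivariate variance targeting in the BEKK--GARCH model. \emph{Econometrics J.} 17.

Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46.

Straumann, D. and T. Mikosch (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16.

Vaynman, I. and B. K. Beare (2014). Stable limit theory for the variance targeting estimator. \emph{Advances in Econometrics} 33.
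\par}

\appendix
\section{Proofs}
Let $\F_t$ be generated by $(Z_s)_{s\le t}$ and the starting matrices. We treat $\eta$ as a constant. A quantity is \emph{known before} a block if it is $\F_{-q}$-measurable in that block's numbering, and known before a segment if it is known before its first batch. The process $(y_t)$ is a function of $(z_t)$ alone and has a fixed stationary ergodic law. Ergodic averages over blocks of diverging length therefore converge in probability.

By Lemma \ref{l:power}, with probability tending to one, $V'U_i=\binom{I_m}{\Delta_i}Q_i$ with $Q_i$ invertible, and $\|\Delta_i\|\pto0$. If $m=p$, all terms containing $\Delta_i$ or $u_t$ are zero. Since $U_0'U_0=I_m$, we have $Q_0=DO'$ with $D=(I+\Delta_0'\Delta_0)^{-1/2}\pto I$. Hence
\begin{align}
x_t&=OD\tilde y_t,\qquad \tilde y_t:=y_t+\Delta_0'u_t,\label{xt}\\
Q_2S_tQ_2^{-1}&=(I+\Delta_1'\Delta_2)^{-1}(y_t+\Delta_1'u_t)(y_t+\Delta_2'u_t)'=:y_ty_t'+\Er_t .\label{St}
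\end{align}
With $\tby_t=(\tilde y_{t-1},\dots,\tilde y_1,0,\dots)$ and $\tilde P=O'\tilde V$, it follows that
\[
\varphi_t=\varphi(D\tby_t;\eta),\qquad \check y_t=\tilde P'D\tilde y_t,\qquad \cby_t=\tilde P'D\tby_t .
\]
We write $\Lambda_{y,t}$ and $\Lambda_{u,t}$ for the two diagonal blocks of $\diag(\lambda_t)$, and $\Lambda_u=E\Lambda_{u,t}$.

\subsection{Proof of consistency}
Lemma \ref{l:sep} shows that the $\mu_j$ are distinct. By \eqref{xt} and Lemma \ref{l:rep}(i), on the pilot block,
\[
O'\av{\varphi_tx_tx_t'}O\pto E[\varphi_t^0y_ty_t']=\diag(\mu_1,\dots,\mu_m).
\]
Thus $\tilde P\pto I$ for a suitable choice of the signs of the columns of $\tilde V$. These signs affect none of $\tilde\theta$, $\hat\theta$ and $\hat\xi_t$. The claim on eigenvectors follows from $U_0\tilde V=V\binom{I}{\Delta_0}D\tilde P$.

By Lemma \ref{l:rep}(i) again, the pilot criterion converges in probability, uniformly on $\Theta$, to the continuous function
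\[
E\big[\omega(\by_t)\{\log h(\by_t;\vartheta)+\lambda_{i,t}/h(\by_t;\vartheta)\}\big].
\]
Now $\omega>0$, and $\log h+\lambda/h$ is minimal only at $h=\lambda$. By Assumption \ref{a3} the unique minimizer is $\theta_0^{(i)}$, and compactness gives $\tilde\theta^{(i)}\pto\theta_0^{(i)}$.\qed

\subsection{Proof of asymptotic normality}
Averages are over the main block. The numbers $\hat s_{j,t}$ do not change when all $S_t$ are conjugated by one matrix. By \eqref{St} we may therefore take $S_t=y_ty_t'+\Er_t$.

\emph{Step 1: the eigenprojections.} Lemmata \ref{l:rem} and \ref{l:rep}(iii) give
\[
\av{\varphi_tS_t}=\av{\varphi_t\Lambda_{y,t}}+\av{\varphi_t^0(y_ty_t'-\Lambda_{y,t})}+o_p(T^{-1/2}).
\]
The first matrix on the right is diagonal and tends to $\diag(\mu_j)$ by Lemma \ref{l:rep}(i). The second is an average of square integrable martingale differences, so it is $O_p(T^{-1/2})$. Near a matrix with simple real eigenvalues, the eigenvalues stay real and simple and the eigenprojections are smooth. At $\diag(\mu_j)$, the derivative of the $j$th projection in a direction $M$ is $\sum_{k\ne j}(M_{kj}e_ke_j'+M_{jk}e_je_k')/(\mu_j-\mu_k)$. Expanding around the random diagonal matrix $\av{\varphi_t\Lambda_{y,t}}$ yields
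\begin{equation}\label{proj}
\hat\Pi_j-e_je_j'=\sum_{k\ne j}(e_ke_j'+e_je_k')\av{\zeta_{jk,t}}+o_p(T^{-1/2}).
\end{equation}

\emph{Step 2: the estimating function.} Insert
\begin{equation}\label{shat}
\hat s_{j,t}=y_{j,t}^2+\tr\{(\hat\Pi_j-e_je_j')y_ty_t'\}+\tr(\hat\Pi_j\Er_t)
\end{equation}
into $G^{(i)}(\theta_0^{(i)})$. The first term contributes $\av{\psi_{i,t}(y_{i,t}^2-\lambda_{i,t})}$ plus a truncation error. That error is at most $K\av{\iota_t^2}=O_p(1/N)$, by \eqref{dbound}. By Lemma \ref{l:rep}(iii), replacing $\psi_{i,t}$ by $\psi^0_{i,t}$ costs $o_p(T^{-1/2})$.

In the contribution of the second term, the $(k,k')$ entry of $\hat\Pi_j-e_je_j'$ is multiplied by
\[
\Big\langle\psi_{i,t}\Big(1_{\{i=j\}}y_{k,t}y_{k',t}-a_{ij}\sum_{l=1}^{t-1}b_i^{l-1}y_{k,t-l}y_{k',t-l}\Big)\Big\rangle .
\]
These averages converge by Lemma \ref{l:rep}(i), and the limit is $K_{jk}^{(i)}/2$ when $k'=j\ne k$.

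After the order of summation is exchanged, the third term contributes finitely many expressions $\tr(\hat\Pi_j\av{g_s\Er_s})$, with $g_s$ as in Lemma \ref{l:rem}. They are $o_p(T^{-1/2})$. With \eqref{proj}, we obtain
\begin{equation}\label{score}
G^{(i)}(\theta_0^{(i)})=J^{(i)}\av{\xi_t^{(i)}}+o_p(T^{-1/2}).
\end{equation}
The matrix $J^{(i)}=E[\omega\dot h\dot h'/h^2]$ is positive definite by Assumption \ref{a3}. The $\xi_t$ are stationary ergodic martingale differences, and $\|\xi_t\|\le K(1+\|z_t\|)^2$ by Lemma \ref{l:rep}. Hence $\sqrt N\av{\xi_t}\dto N(0,\Sigma)$ by the central limit theorem for square integrable stationary ergodic martingale differences (Billingsley, 1961).

\emph{Step 3: the zero.} Near $\theta_0^{(i)}$, the lag-$k$ coefficients of the filter and their first two derivatives are bounded by $K\rho^k$. By \eqref{shat}, the first two claims of Lemma \ref{l:rem}, and Lemma \ref{l:rep}(i), we have $\partial G^{(i)}(\theta_0^{(i)})/\partial\vartheta'\pto-J^{(i)}$. By the same bounds, the second derivatives are $O_p(1)$ uniformly in a neighbourhood.

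Choose $r_T\to0$ so slowly that $T^{-1/2}+\|\tilde\theta^{(i)}-\theta_0^{(i)}\|=o_p(r_T)$. On the closed ball of radius $r_T$ around $\theta_0^{(i)}$, the map $\vartheta\mapsto\vartheta+(J^{(i)})^{-1}G^{(i)}(\vartheta)$ has Lipschitz constant $o_p(1)$, and it moves the centre by $O_p(T^{-1/2})$. With probability tending to one it thus has exactly one fixed point in the ball. By \eqref{score}, this point is $\theta_0^{(i)}+\av{\xi_t^{(i)}}+o_p(T^{-1/2})$. Both it and $\tilde\theta^{(i)}$ are within $o_p(r_T)$ of the centre, so it is the zero nearest to $\tilde\theta^{(i)}$. Since $N/T\to1$, the limit law follows.

If $m=p$, undoing the conjugation in \eqref{proj} gives $\hat V_j-V_j=\sum_{k\ne j}V_k\av{\zeta_{jk,t}}+o_p(T^{-1/2})$. The same central limit theorem gives the joint limit.

\emph{Step 4: the covariance estimator.} The estimates of $\mu_j$, $J^{(i)}$ and $K^{(i)}_{jk}$ are consistent by Lemma \ref{l:rep}(i). Apart from these coefficients, $\hat\xi_t$ is a finite sum of terms covered by Lemma \ref{l:rep}(ii). So $\av{\|\hat\xi_t-\xi_t\|^2}\pto0$, and the ergodic theorem completes the proof.\qed

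\subsection{Proof of Corollary \ref{cor}}
Part (i) is the delta method applied to the leading block of $(I-A-B)^{-1}W$. For (ii), change the sign of $z_{j,t}$ at all dates. This preserves the law of the process and the value of $\psi^0_{i,t}$, and reverses the sign of $y_{j,t}y_{k,t}$. Hence $K^{(i)}_{jk}=0$, which gives the formula. The limit follows by monotone convergence, as $\omega\uparrow1$.\qed

\subsection{Proof of Proposition \ref{p:ste}}
Average over the full sample, and put $s=\av{y_t^2}$ and $v=\av{u_ty_t}$. The autocovariances of $y_t^2$ decay geometrically, so $s=Ey_t^2+O_p(T^{-1/2})$. Given $(y_t)$, we have $v\sim N(0,s\Lambda_u/T)$. Hence $\|v\|\pto0$ and $\|v\|^2\ge(1+o_p(1))sp/(2T)$. The Rayleigh quotient of $\av{Y_tY_t'}$ at $(s,v')'$ shows that the top sample eigenvalue satisfies
\[
\hat\lambda_1\ge\frac{s^3+2s\|v\|^2}{s^2+\|v\|^2}\ge s+(1+o_p(1))\frac p{2T}.
\]
Therefore $\sqrt T(\hat\lambda_1-Ey_t^2)\pto\infty$. The function $w/(1-a-b)$ equals $\hat\lambda_1$ at $\hat\theta_{\rm STE}$, equals $Ey_t^2$ at $\theta_0$, and is Lipschitz near $\theta_0$. The claim follows.\qed

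\subsection{Proof of Proposition \ref{p:low}}
Let $\epsilon=c_0/10$. Condition a standard normal variable on $[-M,M]$, an event of probability $\pi_M$, and let $\sigma_M^2$ be the resulting variance. Let $z_t$ be this variable divided by $\sigma_M$. Denote by $r_\lambda$ the density of $\sqrt\lambda z_t$ with respect to $N(0,1)$. With $\tau=\lambda/\sigma_M^2<2$, a Gaussian integral gives
\[
\int r_\lambda^2\,dN(0,1)\le\pi_M^{-2}\{\tau(2-\tau)\}^{-1/2}.
\]
Fix $M$ large and $\delta>0$ small so that this is at most $1+\epsilon$ for all $\lambda\in[1,1+\delta]$. Choose two distinct parameters with $w>1$, $a>0$, $b\geq0$ and $w\le(1+\delta)(1-aM^2/\sigma_M^2-b)$, and let $\Theta$ contain them. Then $\lambda_{1,t}\in[w,1+\delta]$ always. The stated assumptions hold, by Lemma \ref{l:prim} and with $\alpha_2=1$.

Since $r_\lambda$ is even and has mean one, the Hermite expansion of $r_\lambda-1$ starts at degree two. For jointly standard normal $\mathsf g,\bar{\mathsf g}$ with correlation $\varrho$, and $\lambda,\bar\lambda\in[1,1+\delta]$, Mehler's formula and the Cauchy--Schwarz inequality give
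\begin{equation}\label{mehler}
E[r_\lambda(\mathsf g)r_{\bar\lambda}(\bar{\mathsf g})]\le1+\epsilon\varrho^2 .
\end{equation}
Let $\mathbb Q$ be the law of $T$ independent $N(0,I_p)$ vectors. Given $V_1=v$ and the initial value $\lambda_{1,1}$, the likelihood ratio of the sample to $\mathbb Q$ is $\prod_tr_{\lambda_{1,t}}(v'X_t)$. Here $\lambda_{1,t}$ is computed recursively from $v'X_s$, $s<t$, and it stays in $[1,1+\delta]$ as long as the earlier factors are nonzero. Take two such ratios, with directions $v$ and $\bar v$. Conditioning successively and using \eqref{mehler}, their product has $\mathbb Q$-expectation at most $\exp\{\epsilon T(v'\bar v)^2\}$.

Let $\mathbb P_i$ be the law of the sample under $\theta_i$ with $V$ Haar distributed. For independent uniform unit vectors, $E(v'\bar v)^{2k}\le(2k-1)!!/p^k$. Averaging over directions and initial values gives
\[
E_{\mathbb Q}(d\mathbb P_i/d\mathbb Q)^2\le(1-2\epsilon T/p)^{-1/2}\le(4/5)^{-1/2}<5/4 .
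\]
So each $\mathbb P_i$ is within $1/4$ of $\mathbb Q$ in total variation, and $\mathbb P_1$ is within $1/2$ of $\mathbb P_2$. The two error probabilities of any test between them sum to at least $1/2$. Apply this to the test that picks the $\theta_i$ nearer to $\bar\theta$.\qed

\section{Lemmata}
We use Lenglart's (1977) inequality in the following form. Let $\mathsf S$ be a sum of nonnegative adapted variables and $\mathsf C$ the sum of their one-step conditional means. Then $\Pr(\mathsf S>x)\le y/x+\Pr(\mathsf C>y)$ for $x,y>0$. The same holds if $\mathsf S$ is the square of a sum of martingale differences and $\mathsf C$ is the sum of their conditional variances. Lemmata \ref{l:mom}, \ref{l:power} and \ref{l:damp} concern only the case $m<p$, and $T$ is taken large enough.

\subsection{Lemmata for the proof of consistency}
\begin{lemma}[Separation]\label{l:sep}
The $\mu_j$ are distinct for Lebesgue-almost every $\eta$.
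\end{lemma}
\begin{proof}
Write $\eta=(\bar C,\beta)$, $\omega_t=\omega(\by_t)$, $\delta_t=\lambda_{i,t}-\lambda_{j,t}$ and $M_t(\beta)=\sum_k\beta^{k-1}y_{t-k}y_{t-k}'$. Then
\[
\mu_i-\mu_j=E[\omega_t\delta_t]+\tr\big(\bar C\,E[\omega_t\delta_tM_t(\beta)]\big).
\]
Since $\omega_t|\delta_t|\|y_{t-k}\|^2\le Ke^{\sqrt k}$, this is real analytic on $\R^{m\times m}\times(-1,1)$. If it vanished identically, then $E[\omega_t\delta_t]=0$ and $E[\omega_t\delta_tM_t(\beta)]=0$ for all $\beta$. But $\delta_t$ is affine in the entries of $M_t(b_i)$ and $M_t(b_j)$. We would get $E[\omega_t\delta_t^2]=0$, contrary to Assumption \ref{a2}. The zero set of a nonzero analytic function is null.
\end{proof}

For a block of length $L$, define
\[
\Omega=\Big\{\max_{j\in\mathcal J}\lambda_{j,1-q}^2\le T^3\Big\},\qquad E_*[\,\cdot\,]=1_\Omega E[\,\cdot\mid\F_{-q}],
\]
\[
H=\av{y_ty_t'},\qquad \Phi=\av{u_tu_t'}-\Lambda_u,\qquad \Psi=\av{u_ty_t'}H^{-1/2}1_{\{H\succeq\alpha_1I\}} .
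\]

\begin{lemma}[Moments within a block]\label{l:mom}
We have $E\|u_t\|^4\le Kp^2$ and $\Pr(\Omega^c)\le Kp/T^3$. For unit vectors $v,\bar v$ known before the block, $t\ge1$ and $j>m$,
\[
E_*(v'u_t)^4\le K,\qquad E_*(\av{\lambda_{j,t}}-E\lambda_{j,t})^2+E_*(v'\Phi\bar v)^2+E_*\|v'\Psi\|^2\le K/L .
\]
\end{lemma}
\begin{proof}
The coordinates in $\mathcal J$ form a closed system. In this proof, $\lambda_t$, $Y_t$, $A$ and $B$ are restricted to them. By \eqref{series}, Assumption \ref{a4} and Minkowski's inequality, $E\lambda_{j,t}^2\le K$. This gives the first two claims. Iterating $\lambda_{t+1}=W+\A_t\lambda_t$ from date $1-q$ gives in the same way $E_*\lambda_{j,t}^2\le K(1+\rho^qT^3)\le K$ for $t\ge1$. Hence $E_*(v'u_t)^4\le KE_*(v'\Lambda_{u,t}v)^2\le K$.

Summing the recursion in \eqref{model} over the block gives
\[
(I-A-B)(\av{\lambda_t}-E\lambda_t)=A\av{Y_t^{\odot2}-\lambda_t}+(\lambda_1-\lambda_{L+1})/L .
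\]
Because $(A+B)^k=E[\A_k\cdots\A_1]$, the nonnegative matrices $A$ and $(I-A-B)^{-1}$ have row sums at most $K$. Each entry of $Y_t^{\odot2}-\lambda_t$ is a martingale difference with bounded second $E_*$-moment. Minkowski's inequality now gives the bound for $\av{\lambda_{j,t}}$.

Next, $v'\Phi\bar v=\av{v'(u_tu_t'-\Lambda_{u,t})\bar v}+v'(\av{\Lambda_{u,t}}-\Lambda_u)\bar v$. The first term is an average of martingale differences with bounded second $E_*$-moments. The second is handled by the previous bound, since $\sum_j|v_j\bar v_j|\le1$.

In case (a), $(v'u_t)y_t$ is a martingale difference with bounded second $E_*$-moment, which gives the bound for $\Psi$. In case (b), condition also on the whole sequence $(z_t)$. This does not change the conditional law of $(u_t)$, so on $\Omega\cap\{H\succeq\alpha_1I\}$ the conditional mean of $\|v'\Psi\|^2$ is at most $KL^{-2}\sum_ty_t'H^{-1}y_t=Km/L$.
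\end{proof}

\begin{lemma}[Error of the estimated eigenspace]\label{l:power}
With probability tending to one, $V'U_i=\binom{I}{\Delta_i}Q_i$ with $Q_i$ invertible. For any matrix $\Xi$ with $p-m$ columns that is known before segment $i$,
\[
\|\Xi\Delta_i\|=\|\Xi\|\,O_p(\ell^{-1/2}).
\]
In particular, $\|\Delta_i\|=O_p(\sqrt{p/\ell})$.
\end{lemma}
\begin{proof}
Give the quantities of batch $k$ a subscript $k$. When the top block of $V'\Gamma_k$ is invertible, write its column space as that of $\binom{I}{\Delta^{(k)}}$. Since $V'\Gamma_0$ is standard Gaussian, $\|\Delta^{(0)}\|^2=O_p(p)$. Fix $M<\infty$, and fix $\epsilon\in(0,1)$ with $r:=\alpha_2/\{(1-\epsilon)\alpha_1\}<1$. Define $\mathcal B_0=\{\|\Delta^{(0)}\|^2\le Mp\}$ and
\[
\mathcal B_k=\mathcal B_{k-1}\cap\Omega_k\cap\{H_k\succeq\alpha_1I\}\cap\{\|\Psi_k'\Delta^{(k-1)}\|\le\epsilon\sqrt{\alpha_1}\}.
\]
On $\mathcal B_k$, the top block of $\av{Y_tY_t'}\binom I{\Delta^{(k-1)}}$ is
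\[
G_k=H_k^{1/2}\big(I+\Psi_k'\Delta^{(k-1)}H_k^{-1/2}\big)H_k^{1/2}.
\]
It is invertible, with $\|G_k^{-1}\|_\op\le r/\alpha_2$ and $\|H_k^{1/2}G_k^{-1}\|_\op\le K$. Thus
\begin{equation}\label{rec}
\Delta^{(k)}=\Lambda_u\Delta^{(k-1)}G_k^{-1}+\Upsilon_k,\qquad \Upsilon_k=\big(\Phi_k\Delta^{(k-1)}+\Psi_kH_k^{1/2}\big)G_k^{-1}.
\end{equation}
Put $\delta_k^2=E[1_{\mathcal B_k}\|\Delta^{(k)}\|^2]$. Both $\mathcal B_{k-1}$ and $\Delta^{(k-1)}$ are known before batch $k$. For $\|\Xi\|\le1$, apply Lemma \ref{l:mom} to the rows of $\Xi$ and the columns of $\Delta^{(k-1)}$ to get
\begin{equation}\label{ups}
E[1_{\mathcal B_k}\|\Xi\Upsilon_k\|^2]^{1/2}\le KL_k^{-1/2}(1+\delta_{k-1}).
\end{equation}
The choice $\Xi=I/\sqrt p$ gives $\delta_k\le r\delta_{k-1}+K\sqrt{pq/\ell}\,(1+\delta_{k-1})$. With $r_1=(1+r)/2$, it follows from \eqref{tune} that $\delta_k\le1+r_1^k\sqrt{Mp}$. By Lemmata \ref{l:mom} and \ref{l:stat} and Markov's inequality,
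\[
\Pr(\mathcal B_0\setminus\mathcal B_q)\le K\sum_{k=1}^q\Big(\frac p{T^3}+\frac{1+\delta_{k-1}^2}{L_k}\Big)\le K\Big(\frac{pq}{T^3}+\frac{q(q+Mp)}\ell\Big)\to0 .
\]
Now iterate \eqref{rec}:
\[
\Xi\Delta^{(q)}=\Xi\Lambda_u^q\Delta^{(0)}G_1^{-1}\cdots G_q^{-1}+\sum_{k=1}^q\Xi\Lambda_u^{q-k}\Upsilon_kG_{k+1}^{-1}\cdots G_q^{-1}.
\]
For $\|\Xi\|\le1$, apply \eqref{ups} to $\Xi(\Lambda_u/\alpha_2)^{q-k}$ and use $L_k\ge\ell/(q-k+1)^2$. This gives
\begin{align*}
E[1_{\mathcal B_q}\|\Xi\Delta^{(q)}\|^2]^{1/2}
&\le r^q\sqrt{Mp}+\frac K{\sqrt\ell}\sum_{k=1}^qr^{q-k}(q-k+1)\big(2+r_1^{k-1}\sqrt{Mp}\big)\\
&\le K\ell^{-1/2}+Kq^2r_1^q\sqrt{Mp}.
\end{align*}
The last term is $o(1/T)$, because $q/\log T\to\infty$. Finally, $\Pr(\mathcal B_0^c)$ is uniformly small for large $M$, and a general $\Xi$ is handled by scaling.
\end{proof}

Let $\mathcal N$ be the compact set of $\nu=(D,P,\vartheta)$ with $I\succeq D\succeq I/2$, $P$ orthogonal and $\vartheta\in\Theta$. The estimate $(D,\tilde P,\tilde\theta^{(i)})$ is known before the main block and lies in $\mathcal N$ with probability tending to one. Off that event we replace it by a fixed point of $\mathcal N$. By a \emph{weight} $f(\bx;\nu)$ we mean $\varphi(D\bx;\eta)$, or one of $\omega/h$, $\omega\log h$ and the entries of $\psi$, evaluated at $(P'D\bx;\vartheta)$. Weights are continuous in $(\bx,\nu)$.

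\begin{lemma}[Bounds on the weights]\label{l:w}
For every weight, uniformly in $\nu$ and with $d=\|\bar\bx-\bx\|_*$,
\[
R(\bx)|f(\bx)|\le K,\qquad R(\bx)^{1/2}|f(\bar\bx)-f(\bx)|\le Kd,\qquad R(\bx)|f(\bar\bx)-f(\bx)|\le K(d+d^2).
\]
\end{lemma}
\begin{proof}
Since $k\rho^k\le Ke^{-\sqrt k}$, each of $h$, $\varphi/\omega$ and the entries of $\dot h$ is a constant plus a bounded quadratic form on $\mathbb X$. Each is therefore at most $KR$ in absolute value, with gradient at most $KR^{1/2}$. Moreover, $h$ is bounded away from zero and its gradient is at most $Kh^{1/2}$. So $1/h$, $1/h^2$ and $\log h$ are Lipschitz. Also $\omega\le KR^{-2}$, with local Lipschitz constant at most $KR^{-5/2}$, and $R(P'D\bx)\ge R(\bx)/4$. By the product rule, $|f|$ and its local Lipschitz constant are at most $K/R$.

If $d\le1$, then $R\ge R(\bx)/4$ on the line segment from $\bx$ to $\bar\bx$, and the claims follow. If $d>1$, they follow from $|f|\le K/R$ and $R(\bx)^{1/2}\le2dR(\bar\bx)^{1/2}$.
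\end{proof}

In the pilot or main block, put
\[
\iota_t^2=\sum_{k\ge t}e^{-\sqrt k}\|y_{t-k}\|^2,\quad d_t=\|\tby_t-\by_t\|_*,\quad \bar d_t=d_t+\|\Delta_0'u_t\|,\quad n_t=1+\|z_t\|,\quad R_t=R(\by_t).
\]
Let $\chi(y,\bx;\nu)$ be a constant plus a quadratic form on $\R^m\times\mathbb X$. Assume it is continuous in $\nu$, with the constant and the norm of the form bounded on $\mathcal N$. Let $(y_t^\circ,\by_t^\circ)$ be within distance $\bar d_t$ of $(y_t,\by_t)$. This covers $(\tilde y_t,\tby_t)$, the true values, and the true values with the history cut at the start of the block. For a weight $f$, set
\[
F_t(\nu)=f(\by_t;\nu)\chi(y_t,\by_t;\nu),\qquad \tilde F_t(\nu)=f(\tby_t;\nu)\chi(y_t^\circ,\by_t^\circ;\nu).
\]

\begin{lemma}[Initial values and contamination]\label{l:rep}
We have $\sup_\nu|F_t(\nu)|\le Kn_t^2$ and
\begin{equation}\label{dbound}
\av{\iota_t^2}=O_p(1/L),\qquad \av{\bar d_t^4}+\av{d_t^4n_t^4}=O_p(p^2/\ell^2+1/L).
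\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\sup_\nu|\av{\tilde F_t(\nu)}-EF_t(\nu)|\pto0$, and $EF_t(\nu)$ is continuous.
\item[(ii)] If $\tilde\nu\pto\nu_0$, then $\av{(\tilde F_t(\tilde\nu)-F_t(\nu_0))^2}\pto0$.
\item[(iii)] If in addition $\tilde\nu$ is known before the block, then
\[
\av{(f(\tby_t;\tilde\nu)-f(\by_t;\nu_0))(y_ty_t'-\Lambda_{y,t})}=o_p(L^{-1/2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $\|y_t\|^2\le KR_t\|z_t\|^2$ and Lemma \ref{l:w}. Next, $\iota_t^2\le e^{-\sqrt t/2}\sum_{l\ge0}e^{-\sqrt l/2}\|y_{-l}\|^2$, and the series is finite by Lemma \ref{l:stat}. Hence $\av{\iota_t^2+\iota_t^4}=O_p(1/L)$. Lemmata \ref{l:mom} and \ref{l:power} give $\av{\|\Delta_0'u_t\|^4}=O_p(p^2/\ell^2)$. Furthermore,
\[
d_t^2=\iota_t^2+\sum_{k<t}e^{-\sqrt k}\|\Delta_0'u_{t-k}\|^2
\]
is $\F_{t-1}$-measurable. Jensen's and Lenglart's inequalities now give \eqref{dbound}.

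The two values of $\chi$ differ by at most $K(R_t^{1/2}n_t\bar d_t+\bar d_t^2)$. So Lemma \ref{l:w} gives
\[
\sup_\nu|\tilde F_t(\nu)-F_t(\nu)|\le K\{(d_t+d_t^2)n_t^2+(1+d_t)n_t\bar d_t+\bar d_t^2\}.
\]
The average square of the right side tends to zero in probability, by \eqref{dbound} and the Cauchy--Schwarz inequality. It thus suffices to prove (i) and (ii) with $F_t$ in place of $\tilde F_t$.

Then (i) is the ergodic theorem for continuous random functions on a compact set with an integrable envelope (Straumann and Mikosch, 2006, Theorem 2.7). For (ii), apply the ergodic theorem to $\sup_{\|\nu-\nu_0\|\le\epsilon}(F_t(\nu)-F_t(\nu_0))^2$, whose mean tends to zero with $\epsilon$ by dominated convergence. The terms in (iii) are martingale differences. Their average conditional variance is at most $K\av{R_t^2(f(\tby_t;\tilde\nu)-f(\by_t;\nu_0))^2}$, which is $o_p(1)$ by (ii) with $\chi=R$. Lenglart's inequality gives (iii).
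\end{proof}

\subsection{Lemmata for the proof of asymptotic normality}
Averages are now over the main block.

\begin{lemma}[A damped covariance matrix]\label{l:damp}
With $\kappa_t=(1+\|u_t\|^2/p)^{-1}$, we have $\|\av{\kappa_tu_tu_t'}\|_\op=O_p(1)$.
\end{lemma}
\begin{proof}
We use Theorem 1.2 of Tropp (2011): if $M_t$ are symmetric $n\times n$ martingale differences with largest eigenvalue at most $r$, then
\[
\Pr\Big(\lambda_{\max}\Big(\sum M_t\Big)\ge x,\ \Big\|\sum E[M_t^2\mid\F_{t-1}]\Big\|_\op\le\sigma^2\Big)\le n\exp\Big(-\frac{x^2/2}{\sigma^2+rx/3}\Big).
\]
Let $M_t$ be $\kappa_tu_tu_t'$ minus its conditional mean, which lies between $0$ and $\Lambda_{u,t}$. We may take $r=p$, and $p\Lambda_{u,t}\succeq E[M_t^2\mid\F_{t-1}]$. By Lemma \ref{l:mom} and a union bound, $\|\av{\Lambda_{u,t}}\|_\op\le\alpha_2+1$ except with probability $O(p/N)$. Take $x=N$ and $\sigma^2=(\alpha_2+1)pN$. Then $\|\av{\kappa_tu_tu_t'}\|_\op\le\alpha_2+2$ except with probability $O(p/N)+pe^{-N/(Kp)}$, which tends to zero.
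\end{proof}

\begin{lemma}[The remainder is negligible]\label{l:rem}
Let $f_t=f(\tby_t;\tilde\nu)$ for a weight $f$ and some $\tilde\nu\in\mathcal N$ known before the main block. For any $\rho<1$ and constants $|\gamma_k|\le K\rho^k$, put $g_s=\sum_{k=0}^{N-s}\gamma_kf_{s+k}$ and $\bar g_s=\sum_{k=0}^{N-s}\rho^k|f_{s+k}|$. Then
\[
\av{\bar g_s\|y_s\|^2}=O_p(1),\qquad \av{\bar g_s\|\Er_s\|}=o_p(1),\qquad \av{g_s\Er_s}=o_p(T^{-1/2}).
\]
\end{lemma}
\begin{proof}
We have $|g_s|+\bar g_s\le K$ and
\begin{equation}\label{ys}
\|y_s\|^2\le KR_s\|z_s\|^2,\qquad \|y_s\|^2\le e^{\sqrt k}R_{s+k}\quad(k\ge1).
\end{equation}
By Lemma \ref{l:w}, $R_t|f_t|\le K(1+d_t^2)$. The first claim follows from \eqref{dbound} and $\sum_k\rho^ke^{\sqrt k}<\infty$. If $m=p$, then $\Er_s=0$ and we are done. So let $m<p$.

Everything in the main block is known before segments 1 and 2, and $\Delta_1$ is known before segment 2. Lemma \ref{l:power} with $\Xi=\Delta_1'$ and with $\Xi=\av{u_su_s'}^{1/2}$ gives
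\begin{equation}\label{cross}
\|\Delta_1'\Delta_2\|=O_p(\sqrt p/\ell)=o_p(T^{-1/2}),\qquad \av{\|\Delta_i'u_s\|^2}=O_p(p/\ell),\quad i=1,2 .
\end{equation}
The second claim follows from \eqref{St}, \eqref{cross}, the first claim and the Cauchy--Schwarz inequality. By \eqref{St}, \eqref{cross} and the first claim, the third reduces to
\begin{equation}\label{two}
\Delta_1'\av{g_su_su_s'}\Delta_2=o_p(T^{-1/2}),\qquad \av{g_sy_su_s'}\Delta_i=o_p(T^{-1/2}),\quad i=1,2 .
\end{equation}

\emph{The bilinear term.} By Lemma \ref{l:mom}, $\|\Phi\|^2=O_p(p^2/N)$. Hence
\[
\|\av{g_su_su_s'}\|^2=\frac1{N^2}\sum_{s,t}g_sg_t(u_s'u_t)^2\le K\|\av{u_su_s'}\|^2=O_p(p).
\]
Two applications of Lemma \ref{l:power}, first for $\Delta_1$ and then for $\Delta_2$, show that the bilinear term is $O_p(\sqrt p/\ell)=o_p(T^{-1/2})$.

\emph{The linear terms.} By Lemma \ref{l:power}, it suffices to show that $\|\av{g_sy_su_s'}\|^2=o_p(\ell/T)$. Define $g_s^*$ like $g_s$, with $f(\by_t;\tilde\nu)$ in place of $f_t$. By Lemma \ref{l:w} and \eqref{ys},
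\[
\|g_s^*y_s\|\le Kn_s,\qquad \|(g_s-g_s^*)y_s\|\le K\mathsf d_s,\qquad \mathsf d_s:=n_sd_s+\sum_{k=1}^{N-s}\rho^ke^{\sqrt k}d_{s+k}.
\]
Let $\mathcal G_s$ be generated by $\F_s$ and the whole sequence $(z_t)$. Then $g_s^*y_s$ is $\mathcal G_0$-measurable, and $E[u_s\mid\mathcal G_{s-1}]=0$ by Assumption \ref{a4}(i). Therefore
\[
E\|\av{g_s^*y_su_s'}\|^2\le KN^{-1}E[n_s^2\|u_s\|^2]\le Kp/N=o(\ell/T).
\]
For the other part, the Cauchy--Schwarz inequality gives
\[
\|\av{(g_s-g_s^*)y_su_s'}\|^2\le K\|\av{\kappa_su_su_s'}\|_\op\av{\mathsf d_s^2/\kappa_s}\le K\|\av{\kappa_su_su_s'}\|_\op\av{\kappa_s^{-2}}^{1/2}\av{\mathsf d_s^4}^{1/2}.
\]
The first two factors are $O_p(1)$ by Lemmata \ref{l:damp} and \ref{l:mom}. By Jensen's inequality and \eqref{dbound}, the last is $O_p(p/\ell+N^{-1/2})$. This is $o_p(\ell/T)$, because $pT/\ell^2\to0$. So \eqref{two} holds.
\end{proof}

\section{Stationarity, moments and identification}
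In this appendix, $\lambda_t$, $\A_t$, $A$ and $W$ are restricted to the leading $m$ coordinates.

\begin{lemma}\label{l:stat}
Under Assumption \ref{a1}, the series \eqref{series} converges and $\sum_{k\geq0}e^{-\sqrt k/2}\|y_{t-k}\|^2<\infty$ a.s. If $\alpha_1<\min_{j\le m}E\lambda_{j,t}$, then $\av{y_ty_t'}\succeq\alpha_1I$ with probability at least $1-K/L$ on any block of length $L$.
\end{lemma}
\begin{proof}
For some $n$, $E\log\|\A_n\cdots\A_1\|<0$. This norm is integrable, so its $s$th moment is below one for some $s\in(0,1)$. By independence, $E\|\A_k\cdots\A_1\|^s\le K\rho^k$. If $\lambda_t^{[k]}$ is the sum of the first $k$ terms of \eqref{series}, then $E\|\lambda_t-\lambda_t^{[k]}\|^s\le K\rho^k$. In particular $E\|y_t\|^{2s}<\infty$, which gives the first claims.

By monotone convergence there is a Lipschitz $\tau:\R^m\to[0,1]$ with compact support such that $E[\tau(\lambda_t)\lambda_{j,t}]>\alpha_1$ for all $j$. We have
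\[
\av{y_ty_t'}\succeq\av{\tau(\lambda_t)\Lambda_{y,t}}+\av{\tau(\lambda_t)(y_ty_t'-\Lambda_{y,t})}.
\]
The last term is a martingale average with second moment $O(1/L)$. The map $\lambda\mapsto\tau(\lambda)\lambda_j$ is bounded and Lipschitz, hence $s$-H\"older, and $\lambda_t^{[k]}$ is independent of $\lambda_{t-k}$. So the autocovariances of $\tau(\lambda_t)\lambda_{j,t}$ are $O(\rho^k)$, and the first term has variance $O(1/L)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:prim}
Let Assumption \ref{a1} hold, and let $\theta_0^{(i)}\in\Theta$ for all $i\le m$. Suppose that no nontrivial linear combination of $z_{1,t}^2,\dots,z_{m,t}^2$ is a.s.\ constant, and that no row of $A$ is zero. Then Assumption \ref{a3} holds. Assumption \ref{a2} holds if the vectors $\theta_0^{(i)}$ are pairwise different, which is automatic for diagonal $A$.
\end{lemma}
\begin{proof}
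Suppose that $\gamma_0+\sum_{k\ge1}\gamma_k'y_{t-k}^{\odot2}=0$ a.s., with geometrically decaying $\gamma_k$. If $k\ge1$ were the first index with $\gamma_k\ne0$, then $\gamma_k'\Lambda_{y,t-k}z_{t-k}^{\odot2}$ would be constant given $\F_{t-k-1}$. This is excluded, so all $\gamma_k$ vanish.

Applied to $h(\by_t;\vartheta)-\lambda_{i,t}$, this gives $b^{k-1}a=b_i^{k-1}(a_{i1},\dots,a_{im})'$ for all $k$ and $w/(1-b)=w_i/(1-b_i)$. Hence $\vartheta=\theta_0^{(i)}$. This proves identification, and the choice $\vartheta=\theta_0^{(j)}$ proves the last claim. Applied to $v'\dot h(\by_t;\theta_0^{(i)})=0$, the coefficients at $k=1$, $k=2$ and $k=0$ show in turn that the $a$-, $b$- and $w$-components of $v$ vanish.
\end{proof}

\end{document}
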